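# Bayesian Quadrature for All Shift-Invariant Kernels at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian quadrature (BQ) turns a Gaussian process prior into an estimate of an integral and an error bar. Both depend on the kernel. Generalized BQ accepts any shift-invariant kernel, but that kernel must still be supplied. We prove that it need not be known. For uniform and Gaussian measures in any fixed dimension, we construct one rule, using $O(n)$ evaluations and operations, whose intervals are asymptotically calibrated uniformly over *all* centered stationary Gaussian priors with continuous covariance. If the unknown kernel has eigenvalues $O(j^{-2\alpha})$, the error and interval width are $O(n^{-\alpha})$ for prior draws and $O(n^{-\alpha-1/2})$ for functions in its Hilbert space. These rates are minimax even when the kernel is known, and they require no smoothness, periodicity or bandwidth assumption. The choice of nodes is essential: on independent nodes no method adapts faster than $n^{-1/2}$, and on fixed nodes no method converges uniformly.

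## 1 INTRODUCTION

When a function $f$ is expensive to evaluate, its integral against a probability density $p$,

$$I(f)=\int f(x)p(x)\,dx,$$

must be estimated from few values. BQ (O'Hagan, 1991) does so by conditioning a Gaussian process (GP) prior. With the correct kernel it can be far more accurate than Monte Carlo, and its credible intervals have their stated coverage. With an incorrect kernel, both properties can fail.

Warren, Oliveira and Ramos (2022) introduced generalized Bayesian quadrature (GBQ) to widen the choice of kernel. Their method uses random Fourier features to integrate any shift-invariant kernel against uniform and Gaussian measures. Their error bound assumes that $f$ lies in the Hilbert space of the chosen kernel, and they propose learning the spectral density as future work.

This raises the question of how much accuracy and calibration must be lost when the kernel is unknown. The unknown object is an arbitrary measure on an unbounded frequency space, and only one integrand is observed. Nevertheless, we show that the minimax loss in accuracy is a constant factor, and that the loss in coverage tends to zero.

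**Contributions**

- We give a rule that competes with Monte Carlo equipped with the best Fourier features for the integrand as control variates (Theorem 1).
- We show that it attains the minimax rate for every polynomial eigenvalue decay, uniformly over shift-invariant kernels and without logarithmic loss (Theorem 2).
- We prove that its intervals are calibrated under all stationary Gaussian priors simultaneously (Theorem 3).
- We prove that no method of kernel learning can match these rates on fixed or independent nodes (Theorem 4).

## 2 RELATED WORKS

For a known kernel, Bach (2017) and Belhadji et al. (2020) bound quadrature error by kernel eigenvalues, using nodes and weights that depend on the kernel. Misspecified Sobolev smoothness is treated by Kanagawa et al. (2020) and, for finite-feature BQ, by Zhu and Li (2026). Here the entire spectral measure is unknown.

Our rule is built from known devices. Randomly dilated and shifted lattices appear in Krieg and Novak (2017) and Ullrich (2017). Medians of lattice rules adapt to smoothness and weights in periodic Korobov spaces (Goda and L'Ecuyer, 2022). In those spaces, Goda and Krieg (2024) obtain the rate $n^{-\alpha-1/2+\epsilon}$, with dimension-free constants for suitably summable weights.

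The closest result to Theorem 1 is Theorem 2.6 of Chen, Xu and Zhang (2024). They apply the frequency hashing of sparse Fourier transforms (Hassanieh et al., 2012) to a sparse trigonometric polynomial plus an $L^2$ remainder. Their frequencies are integers in a known range, and their bound involves the size of the coefficients. We allow arbitrary real frequencies and coefficients. Algorithms that reconstruct such sums (Chen et al., 2016; Cai et al., 2026) assume a bandwidth bound, which we show integration does not need.

On uncertainty, Karvonen et al. (2020) study estimation of the scale of a fixed kernel. Zhu and Li (2026) prove coverage over Sobolev balls under observation noise. Pan (2025) justifies quantile intervals from randomized nets for a class of infinitely differentiable integrands. We also use quantiles, with a different argument. We know of no earlier interval that is valid over all stationary Gaussian priors and has minimax width.

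## 3 PRELIMINARIES

### 3.1 BAYESIAN QUADRATURE

A *shift-invariant kernel* is a real continuous positive-definite function $k(x-x')$ on $\mathbb R^d$ with $k(0)>0$. Its reproducing kernel Hilbert space is $\mathcal H_k$, with norm $\|\cdot\|_k$. We always take a jointly measurable version of $f\sim\mathcal{GP}(0,k)$. Observations of $f$ carry independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma$ is unknown and may be zero.

We write $\|\cdot\|$ for the norm of $L^2(p)$. The integral operator of $k$ on this space has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, with sum $k(0)$. For $\alpha>1/2$, let

$$\mathcal K(\alpha,B)=\{k\text{ shift-invariant}:\ \lambda_j\le B^2j^{-2\alpha}\text{ for all }j\}.$$

For the uniform measure on a box and suitable $B$, this class contains the Matérn kernel of Sobolev order $\alpha d$. It also contains $\sum_j j^{-2\alpha}\cos(2\pi\omega_j\cdot(x-x'))$ for every choice of the $\omega_j$. Membership therefore imposes no common modulus of continuity.

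### 3.2 FOURIER FEATURES

Put $e_\omega(x)=e^{2\pi i\omega\cdot x}$ and $\hat g(\xi)=\int g\,e_{-\xi}$. Bochner's theorem gives $k=\int e_\omega\,\mu(d\omega)$ for a finite symmetric measure $\mu$. The error of the best $R$ features for $f$ is

$$\mathcal E_R(f)=\inf_{a_l\in\mathbb C,\ \omega_l\in\mathbb R^d}\Big\|f-\sum_{l=1}^R a_le_{\omega_l}\Big\|,\qquad \mathcal E_0(f)=\|f\|.$$

Constants $c,C>0$ may change between occurrences. Unless stated otherwise, they depend only on $d$ and on $p$, through the decomposition below.

## 4 UNIVERSAL SPECTRAL QUADRATURE

### 4.1 PROBABILITY DENSITIES AS SUMS OF WINDOWS

We split $p$ into smooth pieces and rescale each by an affine map, because affine maps preserve Fourier features. Let $D=[-1,1]^d$ and $D^+=[-\frac32,\frac32]^d$.

**Definition 1.** A density $p$ is *admissible* if there are masses $m_j>0$, invertible affine maps $A_j$, smooth functions $w_j\ge0$ supported in $D$, and constants $c_0,C_0>0$ such that, for all $f\in L^2(p)$ and $j\ge1$,

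$$I(f)=\sum_{j\ge1}m_j\int w_j(u)f(A_ju)\,du,\tag{1}$$

$$m_j\int_{D^+}|f(A_ju)|^2du\le C_0\|f\|^2,\tag{2}$$

$$|\hat w_j(\xi)|\le C_0e^{-c_0|\xi|^{1/2}},\qquad m_j\le C_0e^{-c_0j^{1/d}}.\tag{3}$$

The first bound in (3) makes the $w_j$ uniformly bounded.

**Lemma 1.** *Nondegenerate Gaussian densities are admissible. So is every density on a closed box that extends to a positive real-analytic function near the box. Finite mixtures of admissible densities are admissible.*

This covers the uniform, Gaussian and truncated Gaussian measures of GBQ. Supplement A constructs the windows.

### 4.2 THE ESTIMATE AND ITS INTERVAL

For real $\nu\ge1$, independently draw $\rho$ uniformly from $[\nu^{1/d},2\nu^{1/d}]$, a Haar orthogonal matrix $O$, and $U$ uniformly from $[0,1]^d$. Define

$$L_\nu(g)=\rho^{-d}\sum_{z\in\mathbb Z^d}g\big(\rho^{-1}O(z+U)\big).$$

Using an independent lattice for each window, set

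$$Q_n(f)=\sum_{j\le\sqrt n}m_j\,L_{n/j^2}\big(w_j\cdot(f\circ A_j)\big).$$

The $j$th term uses at most $Cn/j^2$ nodes, each of weight at most $Cm_jj^2/n$. Thus $Q_n$ has at most $Cn$ nodes, and its squared weights sum to at most $C/n$.

**Definition 2 (Universal Spectral Quadrature).** Fix integers $n\ge3$, $M\ge2$ and $1\le r\le M/2$. Apply $M$ independent copies of $Q_n$ to the observations, and sort the results $q_1,\dots,q_M$ as $q_{(1)}\le\dots\le q_{(M)}$. Take one further observation $y_0$ at a fixed point, and put $\varepsilon=n^{-\log n}|y_0|$. The estimate is the median of the $q_i$. The interval is

$$J=\big[q_{(r)}-\varepsilon,\ q_{(M+1-r)}+\varepsilon\big],$$

with nominal level $1-\beta$, where $\beta=2^{1-M}\sum_{l=0}^{r-1}\binom Ml$.

For example, $M=6$ and $r=1$ give level $31/32$. The method requires no kernel mean or Gram matrix.

### 4.3 APPROXIMATION ERROR AND CALIBRATION

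#### 4.3.1 Error Bounds

**Theorem 1 (Competing with the Best Features).** *Let $p$ be admissible. There are $c_*,C>0$ such that, with*

$$\Delta_t(f)=\sup_{R\ge0}\ \exp\Big[-c_*\Big(\frac t{R+1}\Big)^{1/(8d)}\Big]\mathcal E_R(f),$$

*every complex $f\in L^2(p)$, $n\ge1$ and $\delta\in(0,1)$ satisfy*

$$\mathbb P\Big[|Q_n(f)-I(f)|>C\,\frac{\Delta_{\delta n}(f)}{\sqrt{\delta n}}\Big]\le\delta.$$

In particular, if some choice of $R$ features approximates $f$ at rate $R^{-a}$, the rule integrates $f$ at rate $n^{-a-1/2}$. It does so without finding those features.

**Theorem 2 (Rates for Every Kernel).** *Let $p$ be admissible, $\alpha>1/2$ and $\delta\in(0,1)$. There is $C'=C'(p,\alpha,M,\delta)$ such that, for every $B$, every $k\in\mathcal K(\alpha,B)$ and every $\sigma\ge0$, each of the following holds with probability at least $1-\delta$.*

1. *If $f\sim\mathcal{GP}(0,k)$, then*
$$\sup_{q\in J}|q-I(f)|\le C'\big(Bn^{-\alpha}+\sigma n^{-1/2}\big).$$
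2. *If $f\in\mathcal H_k$ is fixed, then*
$$\sup_{q\in J}|q-I(f)|\le C'\big(B\|f\|_k\,n^{-\alpha-1/2}+\sigma n^{-1/2}\big).$$

These bounds control both the error of the median and the width of $J$. The rule uses none of $k,\alpha,B,\sigma$.

#### 4.3.2 Calibration

Let $J^-=(q_{(r)}+\varepsilon,\ q_{(M+1-r)}-\varepsilon)$ be the possibly empty interval with the padding reversed.

**Theorem 3 (Calibration under Every Stationary Prior).** *Let $p$ be admissible. For every shift-invariant kernel $k$ and every $\sigma\ge0$, if $f\sim\mathcal{GP}(0,k)$ then*

$$\mathbb P[I(f)\in J]\ge1-\beta-\eta_n,\qquad \mathbb P[I(f)\in J^-]\le1-\beta+\eta_n,$$

*where $\eta_n=CM^{3/2}(\log n)^{8d}/\sqrt n$ and $C$ does not depend on $k$ or $\sigma$.*

The probabilities are over the integrand, nodes and noise. The second inequality shows that the level is asymptotically exact, up to the super-polynomially small padding.

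Since the bound is uniform, it also holds under every hyperprior on kernels. Moreover, coverage equals the average posterior mass of $J$. Put $b=\beta+\eta_n$. By Markov's inequality, the exact BQ posterior under the true kernel gives $J$ mass at least $1-\sqrt b$, except with probability at most $\sqrt b$.

The reason for Theorem 3 is that each copy of $Q_n$ makes a non-negligible error only on a sparse random set of frequencies. Independent copies have nearly disjoint sets, and a stationary GP has independent components on disjoint sets. The signs of the $M$ errors are therefore nearly independent fair coins. Supplement B gives the proofs.

## 5 COMPARISON WITH OTHER DESIGNS

**Theorem 4 (Lower Bounds).** *Let $p$ be uniform on $D$ and let $\alpha>1/2$. There are $B,c>0$, depending only on $\alpha$ and $d$, with the following property. For every measurable estimator $\hat I$ using $N$ noiseless evaluations, some $k\in\mathcal K(\alpha,B)$ satisfies*

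$$\mathbb P_{f\sim\mathcal{GP}(0,k)}\big[|\hat I-I(f)|\ge c\,\epsilon_N\big]\ge\tfrac13,$$

*where:*

1. *$\epsilon_N=N^{-\alpha}$ for arbitrary adaptive or random nodes, even if $k$ is known;*
2. *$\epsilon_N=N^{-1/2}$ if the nodes are drawn in advance from a joint density on $D^N$;*
3. *$\epsilon_N=1$ if the nodes are fixed.*

Part 1 is classical and shows that the first rate in Theorem 2 is minimax. The second rate is also minimax, by Bakhvalov's lower bound $cN^{-\alpha-1/2}$ for randomized integration on the unit ball of $H^{\alpha d}(D)$ (Novak, 1988; see Kunsch and Rudolf, 2019, for the form in probability).

Part 2 covers independent, stratified and determinantal sampling. Part 3 covers deterministic Halton points. On these designs, no way of learning the kernel attains the rates of Theorem 2, including the nonparametric priors of Oliva et al. (2016). Our nodes escape both obstructions because they are random yet satisfy exact additive relations.

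## 6 DISCUSSION

For the measures considered by GBQ, stationarity alone suffices for minimax accuracy and calibrated uncertainty. Knowledge of the kernel is unnecessary for either.

The results have three limits. First, optimality is over the classes $\mathcal K(\alpha,B)$, and a rule tailored to a particular kernel can do better. Second, coverage is averaged over the prior, as it is for BQ itself. It cannot hold uniformly over all fixed integrands, because a narrow spike can avoid the nodes. Third, our constants grow rapidly with $d$, and the logarithmic power in Theorem 3 is large. We report no experiments and make no claim about small budgets.

# Supplementary Materials

## A Derivation of the Windows

*Proof of Lemma 1.* Call a family of functions *Gevrey* if $\sup|\partial^\gamma w|\le C^{|\gamma|+1}(\gamma!)^2$ for all multi-indices $\gamma$, with a common $C$. Products and tensor products preserve this property. For functions supported in $D$, integrating by parts about $c|\xi|^{1/2}$ times gives the first bound in (3).

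Let $H$ be the normalized primitive of $e^{-1/(x(1-x))}1_{(0,1)}(x)$. It is Gevrey, equals $0$ for $x\le0$, and equals $1$ for $x\ge1$.

First take $d=1$. For $i\ge0$, let $t_i=1-2^{-i}$ for the uniform density on $[-1,1]$, and $t_i=\sqrt i$ for the standard Gaussian. Put $t_{-i}=-t_i$ and

$$\chi_i(x)=H\Big(\frac{x-t_{i-1}}{t_i-t_{i-1}}\Big)-H\Big(\frac{x-t_i}{t_{i+1}-t_i}\Big),\qquad i\in\mathbb Z.$$

These functions are nonnegative, are supported in $[t_{i-1},t_{i+1}]$, and sum to one $p$-almost everywhere. Let $A_i$ map $[-1,1]$ affinely onto that interval, with slope $h_i>0$. Define

$$m_i=h_ip(t_i),\qquad w_i(u)=\chi_i(A_iu)\,p(A_iu)/p(t_i).$$

Then (1) holds and $m_i\le e^{-|i|/2}$. Adjacent gaps between the $t_i$ have ratio at most $3$, so the family $\chi_i\circ A_i$ is Gevrey.

In the uniform case, $A_iD^+\subset[-1,1]$. In the Gaussian case, $h_i(1+|t_i|)$ is bounded, so $\log[p(A_iu)/p(t_i)]$ is a quadratic in $u$ with uniformly bounded coefficients. In both cases the $w_i$ are Gevrey and $p(A_iu)\ge c\,p(t_i)$ on $D^+$, which gives (2).

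For general $d$, take tensor products and list their indices in order of increasing $\ell^1$ norm. The $j$th index has norm at least $(j^{1/d}-1)/2$, which gives the second bound in (3).

Affine changes of variable give all boxes and all nondegenerate Gaussians. For a positive analytic factor $q$ on a box, replace $w_j$ by $w_j\cdot(q\circ A_j)$. This family is Gevrey, and (2) persists because $q$ is bounded below. For a finite mixture, scale the masses by the mixture weights and interleave the sequences. ∎

## B Proofs for the theoretical results

### B.1 Auxiliary results

The first lemma adapts the variance calculation of Ullrich (2017) to rotated lattices.

**Lemma 2.** *Let $g\in L^2(\mathbb R^d)$ be supported in $D$, and put $\Lambda=\rho O(\mathbb Z^d\setminus\{0\})$. Given $(\rho,O)$, the variable $L_\nu(g)$ has mean $\int g$ and variance $\sum_{\ell\in\Lambda}|\hat g(\ell)|^2$. Every measurable $F\ge0$ satisfies*

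$$\mathbb E\sum_{\ell\in\Lambda}F(\ell)\le\frac C\nu\int F.$$

*Proof.* As a function of $U$, $L_\nu(g)$ is periodic and square-integrable, with Fourier coefficients $\hat g(\rho Oz)$. Parseval's identity gives the first claim.

Put $a=\nu^{1/d}$. For $z\ne0$, the vector $\rho Oz$ has uniform direction and length uniform on $[a|z|,2a|z|]$. Its density at $\xi$ is at most $C|\xi|^{-d}$, and vanishes unless $|z|\le|\xi|/a$. There are at most $(3|\xi|/a)^d$ such nonzero $z$. The densities therefore sum to at most $C/\nu$. ∎

The next lemma shows that a windowed sum of $R$ features has most of its spectrum in a set of volume $O(R)$, however much its coefficients cancel. Filters built from projections onto shift-invariant subspaces also appear in adaptive denoising; see Ostrovskii (2024) and the work of Juditsky and Nemirovski discussed there.

**Lemma 3.** *Let $w$ be one of the windows, let $v$ be a linear combination of at most $R\ge1$ features, and let $t>0$. There is a set $\Omega\subset\mathbb R^d$ of volume at most $t$ such that*

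$$\|\widehat{wv}\|_{L^2(\Omega^c)}\le Ce^{-c(t/R)^{1/(2d)}}\|v\|_{L^2(D^+)}.$$

*Proof.* Put $h=(2R/t)^{1/d}$. We may assume that $h$ is below a small constant, since otherwise $\Omega=\emptyset$ works by Plancherel's theorem.

Equip $S=[0,h]^d$ with its uniform probability measure. Let $V$ be the span of the features in $v$, and let $P$ be the orthogonal projection onto $V$ in $L^2(S)$. Applying Plancherel's theorem to each member of an orthonormal basis of $V$, extended by zero outside $S$, gives

$$\int\|Pe_\xi\|_S^2\,d\xi=\frac{\dim V}{h^d}\le\frac t2.$$

Hence $\Omega=\{\xi:\|Pe_\xi\|_S^2>1/2\}$ has volume at most $t$.

Fix $\xi\notin\Omega$ and set

$$\psi=\frac{e_\xi-Pe_\xi}{\|e_\xi-Pe_\xi\|_S^2},\qquad (Tu)(x)=u(x)-\langle u(x+\cdot),\psi\rangle_S.$$

Then $\psi\perp V$, $\langle e_\xi,\psi\rangle_S=1$ and $\|\psi\|_S\le\sqrt2$. Since $V$ is translation-invariant, $Tv=v$. The operator $T$ is a Fourier multiplier whose symbol at $\zeta$ is $\langle e_\xi-e_\zeta,\psi\rangle_S$. This has modulus at most $Ch|\xi-\zeta|$.

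Let $u=v1_{D^+}$, and let $L\ge1$ be an integer with $Lh\le1/2$. The value $T^Lu(x)$ depends only on $u$ in $x+[0,Lh]^d$, so $T^Lu=v$ on $D$. Thus $wv=w\,T^Lu$, and

$$|\widehat{wv}(\xi)|\le(G*|\hat u|)(\xi),\qquad G(z)=|\hat w(z)|\,(Ch|z|)^L.$$

The function $G$ does not depend on $\xi$. Young's inequality therefore bounds the norm in the lemma by $\|G\|_{L^1}\|v\|_{L^2(D^+)}$.

Since $\sup_{s\ge0}s^Le^{-c_0\sqrt s/2}\le(CL^2)^L$, condition (3) gives $\|G\|_{L^1}\le C(C_1hL^2)^L$ for a constant $C_1$. Choose $L=\lfloor(eC_1h)^{-1/2}\rfloor$. For small $h$ this satisfies $L\ge1$ and $Lh\le1/2$, and it gives $\|G\|_{L^1}\le Ce^{-L}$. ∎

The last lemma combines volume sampling (Guruswami and Sinop, 2012; Belhadji et al., 2020) with Maurey's sampling argument (Pisier, 1981).

**Lemma 4.** *Let $m\ge1$ and $\bar\lambda_m=\sum_{j>m}\lambda_j$. Then*

$$\mathbb E\,\mathcal E_{2m}(f)^2\le2\bar\lambda_m\quad\text{for }f\sim\mathcal{GP}(0,k),\qquad \mathcal E_{3m}(f)^2\le\frac{2\bar\lambda_m}m\|f\|_k^2\quad\text{for }f\in\mathcal H_k.$$

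*Proof.* The integral operator of $k$ on $L^2(p)$ is $K=\int e_\omega\otimes e_\omega\,d\mu$. We first find a span $V$ of at most $2m$ features such that

$$\int\operatorname{dist}(e_\omega,V)^2\,d\mu\le2\bar\lambda_m.\tag{4}$$

If $K$ has rank below $2m$, then $\mu$-almost every $e_\omega$ lies in its range, and we take the span of those features.

Otherwise, let $G_l$ be the Gram determinant of $e_{\omega_1},\dots,e_{\omega_l}$, and let $s_l$ be the $l$th elementary symmetric function of the eigenvalues. In an eigenbasis of $K$, the coordinates of $e_\omega$ are orthogonal in $L^2(\mu)$, with squared norms $\lambda_j$. The Cauchy–Binet formula then gives $\int G_l\,d\mu^l=l!\,s_l$.

Sample $2m$ frequencies with density proportional to $G_{2m}$, and let $V$ be the span of their features. Since $G_{2m+1}=G_{2m}\operatorname{dist}(e_{\omega_{2m+1}},V)^2$, the left side of (4) has mean $(2m+1)s_{2m+1}/s_{2m}$. Every set of $2m+1$ indices contains at least $m+1$ indices above $m$, so $(m+1)s_{2m+1}\le s_{2m}\bar\lambda_m$. Hence some $V$ satisfies (4).

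Let $\Pi$ project onto $V^\perp$. For the GP, $\mathbb E\|\Pi f\|^2=\operatorname{tr}(\Pi K)$, which is the left side of (4).

For $f\in\mathcal H_k$, write $f=\int a(\omega)e_\omega\,d\mu$ with $\|a\|_{L^2(\mu)}=\|f\|_k$. By Cauchy–Schwarz,

$$Z:=\int|a(\omega)|\,\|\Pi e_\omega\|\,d\mu\le\|f\|_k(2\bar\lambda_m)^{1/2}.$$

If $Z=0$ then $f\in V$. Otherwise, sampling $\omega$ in proportion to this integrand represents $\Pi f$ as the mean of a random multiple of $\Pi e_\omega$ of norm $Z$. The average of $m$ independent copies has mean squared error at most $Z^2/m$. Adding the corresponding $m$ features to $V$ proves the second claim. ∎

### B.2 Quadrature error

*Proof of Theorem 1.* Assume $f\neq0$, and put $g_j=w_j\cdot(f\circ A_j)$.

**Step 1: spectral concentration of each piece.** For a small constant $c_1$, define

$$\Gamma_t=\sup_{R\ge0}\exp\big[-c_1(t/(R+1))^{1/(4d)}\big]\mathcal E_R(f).$$

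We claim that, for every $j$ and $t>0$, some set $\Omega$ of volume at most $t$ satisfies

$$\|\hat g_j\|_{L^2(\Omega^c)}\le Cm_j^{-1/2}\Gamma_t.\tag{5}$$

Let $L\ge0$ be the least integer with $2^L\ge t$, and put $b_i=2^{(L-i)/(4d)}$. For $0\le i\le L$, choose a combination $v_i$ of at most $2^i-1$ features with $\|f-v_i\|\le2\Gamma_te^{c_1b_i}$. In particular $v_0=0$, so

$$f=(f-v_L)+\sum_{i=1}^L(v_i-v_{i-1}).$$

By (2) and Plancherel's theorem, the first term contributes at most $Cm_j^{-1/2}\Gamma_t$ to (5).

The $i$th difference has at most $2^{i+1}$ features and norm at most $4\Gamma_te^{2c_1b_i}$. Compose it with $A_j$ and apply Lemma 3 with volume $t2^{-(L-i)/2}/4$. As $t>2^{L-1}$, this volume divided by $2^{i+1}$ is at least $2^{(L-i)/2}/16$. Outside the resulting set, the difference contributes at most

$$Cm_j^{-1/2}\Gamma_t\,e^{-(c_2-2c_1)b_i},$$

where $c_2>0$ does not depend on $c_1$. Take $c_1=c_2/4$. The exponential factors then have a bounded sum, and the volumes sum to less than $t$. The union of the sets satisfies (5).

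**Step 2: avoiding the exceptional sets.** Now put $t=\delta n$ and $t_j=at/j^4$, where $a>0$ is a small constant. Take $\Omega_j$ from (5) with volume at most $t_j$. Let $\Lambda_j$ be the set in Lemma 2 for the $j$th lattice, and let $\mathcal A$ be the event that $\Lambda_j\cap\Omega_j=\emptyset$ for all $j\le\sqrt n$. For small enough $a$, Lemma 2 gives

$$\mathbb P[\mathcal A^c]\le\sum_j\frac{Cj^2t_j}n\le\frac\delta2.$$

Put $I_n=\sum_{j\le\sqrt n}m_j\int g_j$. The shifts are independent of one another and of $\mathcal A$. Lemma 2 and (5) therefore give

$$\mathbb E\big[|Q_n(f)-I_n|^21_{\mathcal A}\big]\le\sum_j m_j^2\,\frac{Cj^2}n\|\hat g_j\|_{L^2(\Omega_j^c)}^2\le\frac Cn\sum_jj^2m_j\Gamma_{t_j}^2.\tag{6}$$

Set $c_*=\sqrt{c_0c_1}\,a^{1/(8d)}$. For every $z>0$, the arithmetic–geometric mean inequality gives

$$\tfrac{c_0}4j^{1/d}+c_1(az/j^4)^{1/(4d)}\ge c_*z^{1/(8d)}.$$

Taking $z=t/(R+1)$ shows that $\Gamma_{t_j}\le e^{c_0j^{1/d}/4}\Delta_t(f)$. By (3), the right side of (6) is at most $C\Delta_t(f)^2/n$. Markov's inequality now gives $|Q_n(f)-I_n|\le C\Delta_t(f)/\sqrt{\delta n}$ with probability at least $1-\delta$.

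**Step 3: the omitted windows.** By (1)–(3),

$$|I(f)-I_n|\le C\|f\|\sum_{j>\sqrt n}m_j^{1/2}\le Ce^{-cn^{1/(2d)}}\|f\|\le Cn^{-1/2}\Delta_t(f).$$

The last inequality uses $t\le n$ and the term $R=0$ in $\Delta_t(f)$. ∎

*Proof of Theorem 2.* In this proof constants may depend on $\alpha$. We have $k(0)\le CB^2$ and $\bar\lambda_m\le CB^2m^{1-2\alpha}$.

For $f\in\mathcal H_k$, Lemma 4 and $\sup|f|\le\sqrt{k(0)}\|f\|_k$ give $\mathcal E_R(f)\le CB\|f\|_k(R+1)^{-\alpha}$. Hence $\Delta_t(f)\le CB\|f\|_kt^{-\alpha}$.

For the GP, Lemma 4 gives $\mathbb E\,\mathcal E_R(f)^2\le CB^2(R+1)^{1-2\alpha}$. Grouping $R+1$ into dyadic ranges,

$$\mathbb E\,\Delta_t(f)^2\le CB^2\sum_{i\ge0}e^{-2c_*(t/2^{i+1})^{1/(8d)}}2^{i(1-2\alpha)}\le CB^2t^{1-2\alpha}.$$

Apply Theorem 1 to each of the $M$ copies, conditionally on $f$, with failure probability $\delta/(4M)$. In the GP case, also bound $\Delta_{\delta n/(4M)}(f)$ by Markov's inequality, with failure probability $\delta/4$. This gives the stated rates for all $M$ noiseless values.

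The noise in each $q_i$ has variance at most $C\sigma^2/n$. Also, $\mathbb Ey_0^2$ is at most $k(0)+\sigma^2$ in part 1 and $k(0)\|f\|_k^2+\sigma^2$ in part 2, while $n^{-\log n}\le Cn^{-\alpha-1/2}$. Chebyshev's inequality controls the noise and the padding with the remaining failure probability $\delta/2$. ∎

### B.3 Calibration

*Proof of Theorem 3.* By scaling $f$ and $\sigma$, assume $k(0)=1$. We construct independent fair signs $s_1,\dots,s_M$ such that

$$\mathbb P\big[s_i(q_i-I(f))\ge-\varepsilon\text{ for all }i\big]\ge1-\eta_n.\tag{7}$$

**Step 1: the frequencies on which a copy errs.** Let $Q_n^i$ be the $i$th copy of the rule. Define

$$\phi_i(\omega)=Q_n^i(e_\omega)-I(e_\omega),\qquad \tau=n^{-2-\log n},$$

$$S_i=\{\omega:|\phi_i(\omega)|>\tau\},\qquad S_i'=\bigcup_{l\ne i}S_l.$$

Since $\phi_i(-\omega)=\overline{\phi_i(\omega)}$, these sets are symmetric.

A single feature has $\Delta_t(e_\omega)=e^{-c_*t^{1/(8d)}}$. Apply Theorem 1 with $\delta n=C(\log n)^{16d}$, for a large enough $C$. It gives

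$$\mathbb P[\omega\in S_i]\le\pi_n:=C(\log n)^{16d}/n\qquad\text{for every }\omega.\tag{8}$$

If $\pi_n\ge1$, this bound holds trivially. Now put

$$\kappa_i=\frac{\int_{S_i\cap S_i'}|\phi_i|^2d\mu}{\int_{S_i}|\phi_i|^2d\mu},$$

with $0/0=0$. Condition on the $i$th rule. The other rules are independent of it, so Fubini's theorem and (8) give

$$\mathbb E\kappa_i\le M\pi_n.\tag{9}$$

This bound does not depend on $\mu$.

**Step 2: independent signs.** The spectral representation of $f$ gives a real-linear isometry $W$ from

$$\{\phi\in L^2(\mu):\phi(-\omega)=\overline{\phi(\omega)}\}$$

to a space of centered, jointly Gaussian real variables. It sends $\omega\mapsto e_\omega(x)$ to $f(x)$.

Condition on all $M$ rules. Then $q_i-I(f)=W(\phi_i)+N_i$, where the noise terms $N_i$ are centered Gaussians, independent of one another and of $W$. Split this error as $X_i+Y_i+Z_i$, with

$$X_i=W(\phi_i1_{S_i\setminus S_i'})+N_i,\qquad Y_i=W(\phi_i1_{S_i\cap S_i'}),\qquad Z_i=W(\phi_i1_{S_i^c}).$$

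The sets $S_i\setminus S_i'$ are disjoint, so the $X_i$ are independent. Let $s_i$ be the sign of $X_i$, using an independent fair coin if $X_i$ has variance zero. The signs are independent and fair given the rules, and hence also unconditionally.

The variables $X_i$ and $Y_i$ are independent, and $\operatorname{Var}Y_i\le\kappa_i\operatorname{Var}(X_i+Y_i)$. Rotational symmetry of the standard Gaussian in the plane gives

$$\mathbb P\big[s_i(X_i+Y_i)<0\mid\text{rules}\big]\le\frac{\arcsin\sqrt{\kappa_i}}\pi\le\frac{\sqrt{\kappa_i}}2.$$

This remains true when either variance vanishes. By (9) and Jensen's inequality, the probability that $s_i(X_i+Y_i)<0$ for some $i$ is at most $M\sqrt{M\pi_n}/2$.

Next, $\operatorname{Var}Z_i\le\tau^2$, so $\mathbb P[|Z_i|>n\tau]\le n^{-2}$. Since $y_0$ is Gaussian with variance at least one,

$$\mathbb P[\varepsilon<n\tau]=\mathbb P[|y_0|<1/n]\le1/n.$$

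Outside these events, $s_i(X_i+Y_i)\ge0$ and $|Z_i|\le\varepsilon$ for all $i$. This proves (7).

**Step 3: coverage.** Let $\mathcal B$ be the event that fewer than $r$ signs are negative or fewer than $r$ are positive. It has probability $\beta$. Work on the event in (7).

If $I(f)<q_{(r)}-\varepsilon$, then at least $M-r+1$ errors exceed $\varepsilon$. Their signs $s_i$ must be positive, so $\mathcal B$ occurs. The other endpoint is symmetric. Hence $I(f)\notin J$ implies $\mathcal B$, which gives the first inequality.

Conversely, if at least $M-r+1$ signs are positive, then $q_{(r)}\ge I(f)-\varepsilon$, so $I(f)\notin J^-$. By symmetry, $\mathcal B$ implies $I(f)\notin J^-$. This gives the second inequality. ∎

### B.4 Lower bounds

*Proof of Theorem 4.* Let $k_0$ be a Matérn kernel of Sobolev order $\alpha d$ with $k_0(0)=1$. We use two classical facts (Novak, 1988; Ritter, 2000). Its eigenvalues on $D$ are $O(j^{-2\alpha})$. For any $N$ nodes, the posterior standard deviation of the integral is at least $cN^{-\alpha}$.

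**Part 1.** With adaptive or random nodes, the conditional law of the integral is still the Gaussian posterior for the realized nodes. The second fact proves the claim.

**A reduction for parts 2 and 3.** Consider

$$k(x-x')=k_0(x-x')+1+\sum_{l=1}^7\cos\big(2\pi\omega_l\cdot(x-x')\big).$$

This kernel has trace $9$ and differs from $k_0$ by an operator of rank at most $15$. It therefore belongs to $\mathcal K(\alpha,B)$ for a $B$ independent of the $\omega_l$. A draw from its GP is

$$f=g+u,\qquad u(x)=\theta+\sum_{l=1}^7a_l\cos(2\pi\omega_l\cdot x+\varphi_l).$$

Here $g\sim\mathcal{GP}(0,k_0)$, $\theta\sim\mathcal N(0,1)$, the $a_l$ are standard Rayleigh, and the $\varphi_l$ are uniform phases, all independent.

For distinct nodes, $(g(x_1),\dots,g(x_N),I(g))$ is a nondegenerate Gaussian vector, because $k_0$ has a positive spectral density. Suppose that along a sequence of possibly random frequency choices,

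$$(u(x_1),\dots,u(x_N),I(u))\ \Longrightarrow\ (\theta+Z_1,\dots,\theta+Z_N,\theta).\tag{10}$$

Adding the independent Gaussian vector makes the densities converge pointwise. By Scheffé's lemma, the joint law of the data and $I(f)$ converges in total variation. The failure probability of any estimator thus converges to its value in the limiting experiment. For random nodes, the same follows by dominated convergence.

In the limiting experiment we may reveal $g$ to the estimator. It remains to estimate $\theta$ from the values $\theta+Z_i$. If every estimator fails there with probability at least $0.4$, then for each original estimator some fixed choice of frequencies gives failure probability at least $1/3$.

**Part 3.** Discard repeated nodes. By Dirichlet's approximation theorem, there are frequencies with $|\omega|\to\infty$ and $\omega\cdot x_i\to0$ modulo one for all $i$. Take every $\omega_l$ equal to $\omega$. The integrals of the cosines tend to zero by the Riemann–Lebesgue lemma.

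Thus (10) holds with $Z_1=\dots=Z_N\sim\mathcal N(0,7)$, independent of $\theta$. The posterior of $\theta$ is Gaussian with variance $7/8$, which proves the claim.

**Part 2.** Almost surely, $\sum_iz_ix_i\ne0$ for every nonzero $z\in\mathbb Z^N$. Fix such nodes, draw the $\omega_l$ independently from $\mathcal N(0,T^2\mathrm{Id})$, and let $T\to\infty$. For every nonzero $z$,

$$\mathbb E\exp\Big(2\pi i\,\omega_l\cdot\sum_iz_ix_i\Big)=\exp\Big(-2\pi^2T^2\Big|\sum_iz_ix_i\Big|^2\Big)\to0.$$

By Weyl's criterion, the numbers $\omega_l\cdot x_i$ modulo one become independent and uniform. The integrals of the cosines again tend to zero. Hence (10) holds, and given $a=(a_l)$ the $Z_i$ are independent copies of $\sum_la_l\cos(2\pi U_l)$, with independent uniform $U_l$.

This sum has characteristic function $\prod_lJ_0(a_ls)=O(|s|^{-7/2})$, where $J_0$ is the Bessel function. Its density $h_a$ is therefore $C^2$, and it has compact support. Nonnegativity and Taylor's theorem give $(h_a')^2\le2\|h_a''\|_\infty h_a$, so $\sqrt{h_a}$ is Lipschitz.

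The squared Hellinger distance between $h_a$ and its shift by $t$ is thus at most $C_a^2t^2$, for some finite $C_a$. Shifting all $N$ observations by $t=b/\sqrt N$ changes the joint law of $\theta$ and the data by at most

$$v(b)=\mathbb E\min(1,C_ab)$$

in total variation. This bound does not depend on $N$, and it tends to zero with $b$.

Let $s$ be the probability that an estimator falls strictly within $t/2$ of $\theta$. The laws of $\theta$ and $\theta+t$ differ by at most $t$ in total variation. On shifted data, the estimator therefore falls strictly within $t/2$ of $\theta+t$ with probability at least $s-t$. On the same data, it falls strictly within $t/2$ of $\theta$ with probability at least $s-v(b)$.

These two events are disjoint, so $2s\le1+b+v(b)$. A small absolute constant $b$ gives $s\le0.6$, which proves the claim. ∎
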